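\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\bfm}{\mathbf{m}}
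\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dens}{dens}

\title{Collapse to constant predictors in supervised deep learning:\\
stochastic gradient descent and AdamW with non-vanishing\\
learning rates unlearn noisy data in the training of\\
deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Hannibal, and Jentzen proved that stochastic gradient descent (SGD) methods miss the optimal risk with high probability in the training of large deep ReLU networks. They left open whether the risk nevertheless ends up close to the optimal one. We show that for non-vanishing learning rates and noisy labels it does not: in the long run the entire advantage of the network over a constant predictor is lost. Take any ReLU network with at least two hidden layers, any compactly supported input distribution, labels with Gaussian noise of any positive variance, any batch size, any constant learning rate, and any initialization with a density. We prove that, almost surely, the geometric mean of the risks of the first $N$ SGD iterates is asymptotically at least the risk of the best constant. More precisely, unless this mean blows up, the network is nearly constant at all but a vanishing fraction of the steps. We use neither weight decay nor a boundedness assumption. Their place is taken by an a priori bound for the Hessians of the network along SGD, which comes from comparing the volume growth of the training map with its algebraic degree. For momentum SGD, RMSprop, Adam, and AdamW we prove the same collapse within every bounded set of states, so that all stationary distributions are carried by constant networks. For AdamW the restriction to bounded sets is unnecessary, and the collapse also takes place when one large training set is reused forever. The results are asymptotic and do not provide a time scale.
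\end{abstract}

\tableofcontents

\section{Introduction}

Deep artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation are trained by stochastic gradient descent (SGD) or by variants such as Adam \cite{KB} and AdamW \cite{LH}. The purpose of training is to bring the risk close to the smallest value that the architecture permits. Do, Hannibal, and Jentzen \cite{DHJ} showed that this value, if positive, is typically not approached. A large network contains neurons that are inactive at initialization, these neurons stay inactive, and without them the optimal empirical risk is out of reach.

This says nothing about the size of the gap. As the authors of \cite{DHJ} point out, training might still succeed by reaching a suboptimal risk level that lies close to the optimal one. With a small constant learning rate $\gamma$ one would expect the iterates to fluctuate around such a level. For strongly convex problems this is what happens, and the excess risk is of order $\gamma$ (cf., for example, \cite{DDB}).

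In this work we prove that for deep ReLU ANNs with noisy labels this expectation is wrong for every $\gamma>0$. In the long run SGD does no better than a predictor that ignores its input. This holds with probability one and for each fixed architecture. The following theorem is a special case of our main result, Theorem~\ref{thm:main} below. We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$.

\begin{theorem}\label{thm:intro}
Let $d,M\in\N$, $L\in\{3,4,\dots\}$, $\ell_0,\dots,\ell_L\in\N$ satisfy $\ell_0=d$ and $\ell_L=1$, let $\fd=\sum_{l=1}^L\ell_l(\ell_{l-1}+1)$, and let $\sigma(t)=\max\{t,0\}$ act componentwise. For every $\theta=(W_1,b_1,\dots,W_L,b_L)\in\R^\fd$ with $W_l\in\R^{\ell_l\times\ell_{l-1}}$, $b_l\in\R^{\ell_l}$ and every $x\in\R^d$ let
\begin{equation}\label{eq:net}
\cN^\theta(x)=W_L\,\sigma\bigl(\cdots\sigma(W_1x+b_1)\cdots\bigr)+b_L,
\end{equation}
and let $g(\theta,x)\in\R^\fd$ be the gradient of $\cN^\theta(x)$ in $\theta$ that backpropagation computes with $\sigma'=\one_{(0,\infty)}$. Let $\cX\subseteq\R^d$ be compact, let $(X,Y)$ be a random variable in $\cX\times\R$, assume that $Y$ has a conditional density $q(x,\cdot)$ given $X=x$, and assume for all $R>0$ that
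\begin{equation}\label{eq:noise}
\E[Y^2]<\infty,\qquad \sup_{x\in\cX,\,y\in\R}q(x,y)<\infty,\qquad\text{and}\qquad \inf_{x\in\cX,\,|y|\le R}q(x,y)>0.
\end{equation}
Let $\cL(\theta)=\E[|\cN^\theta(X)-Y|^2]$, let $(X_n^m,Y_n^m)$, $n\in\N_0$, $m\in\{1,\dots,M\}$, be independent copies of $(X,Y)$, let $\Theta_0$ be independent of them and have a Lebesgue density on $\R^\fd$, let $\gamma\in(0,\infty)$, and assume for all $n\in\N_0$ that
\begin{equation}
\Theta_{n+1}=\Theta_n-\frac{2\gamma}{M}\sum_{m=1}^M\bigl(\cN^{\Theta_n}(X_n^m)-Y_n^m\bigr)\,g(\Theta_n,X_n^m).
\end{equation}
Then it holds almost surely that
\begin{equation}\label{eq:introconclusion}
\liminf_{N\to\infty}\Biggl[\,\prod_{n=0}^{N-1}\cL(\Theta_n)\Biggr]^{1/N}\ \ge\ \Var(Y)=\min_{c\in\R}\E\bigl[|c-Y|^2\bigr].
\end{equation}
\end{theorem}

We comment on the objects in Theorem~\ref{thm:intro}. The network has $L-1\ge2$ hidden layers of arbitrary widths, $M$ is the batch size, and $\cL$ is the true risk. The function $g$ gives the generalized gradients used in \cite[Section~4]{DHJ}. Condition \eqref{eq:noise} holds in the standard regression model $Y=f(X)+\xi$ with $f$ bounded and measurable and $\xi$ an independent Gaussian variable of arbitrarily small positive variance. The law of $X$ is arbitrary. It may be the uniform distribution on finitely many training inputs, in which case the theorem describes SGD with injected label noise.

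The right-hand side of \eqref{eq:introconclusion} does not improve when $\gamma$ decreases or when $M$ or the architecture grows. The optimal risk, by contrast, tends to the noise level $\E[\Var(Y|X)]$ as the widths grow. The geometric mean is at most the arithmetic mean, so \eqref{eq:introconclusion} also bounds the average risk from below. Theorem~\ref{thm:main} further identifies what happens to the network. As long as the geometric means remain bounded, $\cN^{\Theta_n}$ is nearly constant for all but a vanishing fraction of the steps.

Our second result concerns the data driven situation of \cite{DHJ}, in which a fixed training set is reused and no fresh noise enters. We state it here for AdamW, an optimizer that the framework of \cite{DHJ} does not cover.

\begin{theorem}\label{thm:introadam}
Let $M$, the network, and $(X,Y)$ be as in Theorem~\ref{thm:intro}, let $(x_i,y_i)$, $i\in\N$, be independent copies of $(X,Y)$, and for $S\in\N$ let $\cL_S(\theta)=\frac1S\sum_{i=1}^S|\cN^\theta(x_i)-y_i|^2$. Let $\alpha,\beta\in[0,1)$ satisfy $\alpha^2<\beta$ and let $\gamma,\varepsilon\in(0,\infty)$, $\lambda\in(0,1/\gamma)$. For every $S\in\N$ let $(\Theta^S_n)_{n\in\N_0}$ be the AdamW process \eqref{eq:adamw} with moment parameters $\alpha,\beta$, learning rate $\gamma$, regularizer $\varepsilon$, and weight decay $\lambda$. Let it start at an arbitrary point, which may depend on the data, and use batches of size $M$ drawn independently and uniformly, with replacement, from $(x_i,y_i)_{i\le S}$. Then it holds almost surely for all $\rho>0$ that
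\begin{equation}\label{eq:introadam}
\lim_{S\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\#\bigl\{n<N\colon \cL_S(\Theta_n^S)\le\Var(Y)-\rho\bigr\}=0.
\end{equation}
\end{theorem}

Thus even a start at a global minimizer of the empirical risk does not help. For Adam without weight decay we obtain \eqref{eq:introadam} for the steps spent in any given bounded set of parameters. We also show that every stationary distribution of SGD, momentum SGD, RMSprop, Adam, or AdamW with fresh data is carried by constant networks (Corollary~\ref{cor:stationary}).

The proof of Theorem~\ref{thm:intro} has two parts. The first concerns a single neuron in the last hidden layer. Its inputs are non-negative, so an unusual label can turn one of its positive incoming weights negative without increasing any other. This can be repeated only finitely often. A recurrence argument then shows that the neuron cannot contribute to the output at a positive fraction of the steps.

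The labels required for this must have a probability that is bounded from below, and hence the relevant weights and activations must not drift to infinity. This is the main difficulty. The risk is not coercive, and in a deep network a bounded output is compatible with arbitrarily large hidden activations. The second part of the proof removes the difficulty. Up to the choice of activation patterns, and for fixed residuals, the map $\Theta_0\mapsto\Theta_N$ is a polynomial of degree at most $L^N$. Its Jacobian is a product of symmetric matrices, which the label noise keeps away from being singular. Large Hessians therefore force this map to expand volume, while its degree limits the possible expansion. The result is a bound for the time average of the logarithms of the Hessians in terms of the risks alone (Proposition~\ref{prop:apriori}).

We also state what is not proved. We give no bound for the time at which the collapse sets in. We expect it to be extremely large for small $\gamma$, and our results are compatible with successful training over any given horizon. They concern fractions of steps, and we do not show that the network is exactly constant after a finite time. The unbounded support of the noise in \eqref{eq:noise} is used in an essential way. Learning rates may tend to zero along sufficiently long plateaus (Corollary~\ref{cor:decay}), but polynomially decaying learning rates are not covered.

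\subsection{Literature review}

Non-convergence caused by neurons that are inactive at initialization is established in \cite{JR} for shallow ANNs, in \cite{DHJ} for the empirical risk of deep ANNs, and in \cite{DJR} for their true risk. For a fixed architecture this mechanism leads to failure with positive probability, and probabilities close to one require a large width or depth. The works \cite{CJR,LSSK} show that networks which are very deep compared to their width are likely to be constant from the start. From these papers we take the observation that non-positive weights on non-negative inputs deactivate a neuron for good. In our results the deactivation is produced by the training. Inconsistency of gradient descent for shallow ANNs with zero initial biases and certain data distributions is proved in \cite{HS}.

For non-vanishing learning rates it is shown in \cite{DGJ} that Adam and related methods do not converge to any point. This does not exclude small fluctuations around a good network. The long-run distribution of SGD is described in \cite{DDB} for strongly convex objectives and in \cite{AIMM} for smooth coercive objectives with non-degenerate gradient noise. ReLU ANNs satisfy neither set of assumptions.

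The idea that noise drives training into degenerate sets which it cannot leave is not new. Wang and Jacot \cite{WJ} prove that SGD on deep linear networks with weight decay, applied to matrix completion, eventually enters an absorbing set of approximately low rank. They use rare sequences of samples, as we do in Section~\ref{sec:deactivation}. Local attraction to invariant sets is studied in \cite{CKYG}. The accumulation of inactive neurons is documented experimentally in \cite{Dohare,Demon}, and \cite{Demon} explains it by random walk models. Cornacchia et al.\ \cite{CHNY} prove decay results for labels that are independent of the inputs, for a single neuron and for one hidden layer with standard basis inputs. Portilheiro et al.\ \cite{PLSO} show that the Gibbs measures of Langevin dynamics on homogeneous ReLU networks concentrate on the zero function as the regularization vanishes. That is a statement about equilibria under isotropic noise. We are not aware of an earlier proof that SGD itself collapses deep ReLU networks on informative data, or of a bound like Proposition~\ref{prop:apriori}.

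Two ideas in Section~\ref{sec:apriori} come from other fields. Bounding volume growth by algebraic complexity is in the spirit of Yomdin \cite{Yomdin}. The use of fractional moments to control inverses of random symmetric matrices is borrowed from Aizenman and Molchanov \cite{AM}. We prove the elementary versions that we need.

\subsection{Structure of this work}

Section~\ref{sec:typical} introduces the optimizers and a notion of typical trajectory. Section~\ref{sec:deactivation} is deterministic and shows that the last hidden layer stops contributing along typical trajectories. Section~\ref{sec:apriori} contains the a priori bound. In Section~\ref{sec:collapse} we combine these results to prove Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:intro}. Section~\ref{sec:adam} treats Adam and AdamW and proves Theorem~\ref{thm:introadam}.

\section{Typical trajectories of SGD optimization methods}\label{sec:typical}

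In this section we isolate the one property of the training data that Section~\ref{sec:deactivation} relies on: every simple event occurs with the frequency that its conditional probabilities predict. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $t^+=\max\{t,0\}$.

\subsection{Mathematical description of deep ANNs and optimizers}

\begin{setting}\label{set:main}
Let $d$, $M$, $L$, $\ell_0,\dots,\ell_L$, $\fd$, $\cN$, $\cX$, $(X,Y)$, $q$, and $\cL$ be as in Theorem~\ref{thm:intro}, let $P$ be the law of $(X,Y)$, and let $c(\theta)=b_L$ be the output bias. For $\eta>0$ let
\[
\cC_\eta=\bigl\{\theta\in\R^\fd\colon \P\bigl(|\cN^\theta(X)-c(\theta)|>\eta\bigr)\le\eta\bigr\}.
\]
Let $\fh=\ell_1+\dots+\ell_{L-1}$. For a pattern $\bfs\in\{0,1\}^\fh$ let $\cN_\bfs^\theta(x)$ be obtained from \eqref{eq:net} by replacing $\sigma$ at each hidden neuron by multiplication with the corresponding entry of $\bfs$. Let $\bfs(\theta,x)$ mark the hidden neurons with strictly positive preactivation and let
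\[
g(\theta,x)=\nabla_\theta\cN^\theta_\bfs(x)\big|_{\bfs=\bfs(\theta,x)}\qquad\text{and}\qquad H(\theta,x)=\nabla^2_\theta\cN^\theta_\bfs(x)\big|_{\bfs=\bfs(\theta,x)}.
\]
Let $\alpha,\beta\in[0,1)$, $\chi\in\{0,1\}$, $\Gamma\in[1,\infty)$. A \emph{trajectory} consists, for every $n\in\N_0$, of hyperparameters $\gamma_n,\varepsilon_n\in[1/\Gamma,\Gamma]$, $\kappa_n\in[1/\Gamma,1]$, a state $Z_n=(\Theta_n,\bfm_n,\bfv_n)\in\R^\fd\times\R^\fd\times[0,\infty)^\fd$, and a batch $X_n=(X_n^m)_{m\le M}\in\cX^M$, $Y_n=(Y_n^m)_{m\le M}\in\R^M$. Its scaled residuals $U_n=(U_n^m)_{m\le M}$ and its gradients are
\begin{equation}\label{eq:UG}
U_n^m=\frac{2\gamma_n}{M}\bigl(Y_n^m-\cN^{\Theta_n}(X_n^m)\bigr)\qquad\text{and}\qquad G_n=-\frac1{\gamma_n}\sum_{m=1}^MU_n^m\,g(\Theta_n,X_n^m).
\end{equation}
The \emph{update rule} at step $n$ is, componentwise,
\begin{equation}\label{eq:update}
\begin{gathered}
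\bfm_{n+1}=\alpha\bfm_n+(1-\alpha)G_n,\qquad \bfv_{n+1}=\beta\bfv_n+(1-\beta)G_n^2,\\
\Theta_{n+1}=\kappa_n\Theta_n-\frac{\gamma_n\,\bfm_{n+1}}{\varepsilon_n+\chi\sqrt{\bfv_{n+1}}}.
\end{gathered}
\end{equation}
\end{setting}

Note that $\cN_\bfs^\theta(x)$ is a polynomial of degree at most $L$ in $\theta$ and that it equals $\cN^\theta(x)$ for $\bfs=\bfs(\theta,x)$. \emph{Standard SGD} is the case $\alpha=\chi=0$, $\varepsilon_n=\kappa_n=1$, in which
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n+\sum_{m=1}^MU_n^m\,g(\Theta_n,X_n^m).
\end{equation}
Allowing $\alpha>0$ gives momentum SGD, the choice $\alpha=0$, $\chi=1$ gives RMSprop, and $\kappa_n<1$ is decoupled weight decay. Adam and AdamW are discussed in Section~\ref{sec:adam}.

By \emph{online training} we mean the random trajectory in which the hyperparameters are deterministic, the pairs $(X_n^m,Y_n^m)$ are independent with law $P$ and independent of $Z_0$, and \eqref{eq:update} holds for all $n$.

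\subsection{Densities of sets of training steps}

\begin{definition}
Fix integers $0<N_1<N_2<\dots$ and for $A\subseteq\N_0$ let
\[
\dens(A)=\limsup_{k\to\infty}\frac{\#\{n\in A\colon n<N_k\}}{N_k}.
\]
We call $A$ \emph{null} if $\dens(A)=0$. A sequence $(t_n)_{n\in\N_0}$ is \emph{tight} if $\dens\{n\colon|t_n|>R\}\to0$ as $R\to\infty$. It is \emph{negligible} if $\{n\colon|t_n|>\eta\}$ is null for every $\eta>0$.
\end{definition}

The set function $\dens$ is monotone, finitely subadditive, and invariant under shifts. Sums and products of tight sequences are tight, and the product of a tight and a negligible sequence is negligible. If the averages $N_k^{-1}\sum_{n<N_k}\log(1+|t_n|)$ are bounded, then $(t_n)$ is tight by Markov's inequality.

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational coefficients. By the Tarski--Seidenberg theorem, every inequality built from parameters, inputs, preactivations, and rational numbers by arithmetic operations, maxima, norms, and indicators of such inequalities defines a set of this kind. A \emph{test set} is a $\Q$-semialgebraic set $E$ of tuples $(\gamma,Z,\mathbf x,\mathbf y)\in\R\times\R^{3\fd}\times\R^{dM}\times\R^M$. We write $E_{\gamma,Z}$ for its section, which is a set of batches. There are only countably many test sets.

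\begin{definition}\label{def:typical}
A trajectory is \emph{typical} along $(N_k)$ if \eqref{eq:update} holds for all $n$ outside a null set and if it holds for every test set $E$ that
\begin{equation}\label{eq:typical}
\lim_{k\to\infty}\frac1{N_k}\sum_{n<N_k}\Bigl[\one_E(\gamma_n,Z_n,X_n,Y_n)-P^{\otimes M}(E_{\gamma_n,Z_n})\Bigr]=0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:online}
Assume Setting~\ref{set:main}. In online training the trajectory is almost surely typical along every sequence $(N_k)$.
\end{lemma}

\begin{proof}
The summands in \eqref{eq:typical} are bounded martingale differences. Their averages over $n<N$ therefore tend to zero almost surely as $N\to\infty$, simultaneously for the countably many test sets.
\end{proof}

\begin{lemma}\label{lem:typical}
Assume Setting~\ref{set:main} and consider a typical trajectory.
\begin{enumerate}[(i)]
\item The sequence $(Y_n)$ is tight.
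\item Let $A$ be the set of all $n$ for which $(Z_n,X_n)$ lies in a given $\Q$-semialgebraic set. Assume that $A$ is not null and that $\sup_{n\in A}\max_m|\cN^{\Theta_n}(X_n^m)|<\infty$. Let $I$ be a compact interval of positive length with rational endpoints. Then $\{n\in A\colon U_n\in I^M\}$ is not null.
\item Let $R\in\N\cup\{\infty\}$ and assume that $\one_{\{|Z_n|\le R\}}(\cN^{\Theta_n}(X_n^1)-c(\Theta_n))$ is negligible. Then $\{n\colon|Z_n|\le R,\ \Theta_n\notin\cC_\eta\}$ is null for every $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) apply \eqref{eq:typical} to $\{|\mathbf y|>R\}$, $R\in\N$.

For (ii) let $R\in\N$ bound the outputs on $A$. Let $E$ be the test set given by the condition defining $A$ together with $\max_m|\cN^\theta(x^m)|\le R$. Let $E'\subseteq E$ be the test set on which, in addition, all scaled residuals lie in $I$. Given $\gamma\in[1/\Gamma,\Gamma]$, the state, and the inputs, the additional condition asks each label to lie in an interval of length at least $|I|/(2\Gamma)$ inside a fixed bounded set. By \eqref{eq:noise} there is $c_0>0$ such that $P^{\otimes M}(E'_{\gamma_n,Z_n})\ge c_0P^{\otimes M}(E_{\gamma_n,Z_n})$ for all $n$. Applying \eqref{eq:typical} to $E$ and $E'$ gives $\dens\{n\in A\colon U_n\in I^M\}\ge c_0\dens(A)>0$.

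For (iii) we may take $\eta$ rational, since $\cC_\eta$ increases with $\eta$. The test set $\{|Z|\le R,\ |\cN^\theta(x^1)-c(\theta)|>\eta\}$ is visited on a null set of steps. Its section has probability greater than $\eta$ whenever $|Z|\le R$ and $\theta\notin\cC_\eta$. Hence \eqref{eq:typical} yields the claim.
\end{proof}

\subsection{Risks of nearly constant ANNs}

\begin{lemma}\label{lem:risk}
Assume Setting~\ref{set:main}. Then $\inf_\theta\cL(\theta)>0$, and for every $\rho>0$ there is $\eta>0$ such that $\cL(\theta)>\Var(Y)-\rho$ for all $\theta\in\cC_\eta$.
\end{lemma}

\begin{proof}
Let $\bar q=\sup q$. Given $X$, the event $|\cN^\theta(X)-Y|\le1/(4\bar q)$ has probability at most $1/2$. Hence $\cL\ge1/(32\bar q^2)$.

If the second claim fails, there are $\theta_k\in\cC_{1/k}$ with $\cL(\theta_k)\le\Var(Y)-\rho$. Along a subsequence, $\cN^{\theta_k}(X)-c(\theta_k)\to0$ almost surely and $c(\theta_k)\to c_\infty\in[-\infty,\infty]$. Fatou's lemma gives $\Var(Y)-\rho\ge\E[|c_\infty-Y|^2]\ge\Var(Y)$, a contradiction.
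\end{proof}

\section{Deactivation of the last hidden layer}\label{sec:deactivation}

In this section we study one neuron of the last hidden layer along a typical trajectory. The central statement is Proposition~\ref{prop:descent}. From it we deduce the collapse of the network in two situations: on bounded sets of states for every optimizer (Corollary~\ref{cor:bounded}), and for standard SGD when the residuals and the Hessians are tight (Proposition~\ref{prop:sgdtight}).

\subsection{Mathematical description of a single neuron}

\begin{setting}\label{set:neuron}
Assume Setting~\ref{set:main} and fix a typical trajectory and a neuron in layer $L-1$. Let $p=\ell_{L-2}$, let $a$ be the outgoing weight of the neuron, let $w_0$ be its bias, and let $w_1,\dots,w_p$ be its incoming weights. Let $\varphi_1,\dots,\varphi_p\ge0$ be the activations of layer $L-2$, let $\varphi_0=1$, and let $z=\sum_{i=0}^pw_i\varphi_i$. Write $a_n$, $w_{n,i}$, $\varphi_{n,i}^m$, $z_n^m$ for the values at $(\Theta_n,X_n^m)$, and write $\bfm_{n,i}$, $G_{n,i}$ for the components of $\bfm_n$, $G_n$ that belong to $w_i$. The neuron \emph{fires} at step $n$ if $\max_mz_n^m>0$. Let
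\[
\xi_n=|a_n|\,\one_{\{\max_mz_n^m>0\}},\qquad\qquad\zeta_n=\sum_{m=1}^M(z_n^m)^+,
\]
\[
K_n^0=\one_{\{\alpha>0\}}|\bfm_n|+\chi|\bfv_n|+\sum_{m=1}^M\Biggl[|\cN^{\Theta_n}(X_n^m)|+\one_{\{z_n^m>0\}}\Biggl(1+\sum_{i=1}^p\Bigl(\varphi_{n,i}^m+|w_{n,i}|\one_{\{\varphi_{n,i}^m>0\}}\Bigr)\Biggr)\Biggr].
\]
\end{setting}

The neuron contributes $az^+$ to the output. The component of $g$ that belongs to $a$ is $z^+$, and the one that belongs to $w_i$ is $a\one_{\{z>0\}}\varphi_i$. Hence
\begin{equation}\label{eq:Gi}
G_{n,i}=-\frac{a_n}{\gamma_n}\sum_{m=1}^MU_n^m\one_{\{z_n^m>0\}}\varphi_{n,i}^m\qquad\text{and}\qquad|G_{n,i}|\le2\Gamma^2\,\xi_n\,K_n^0\bigl(|Y_n|+K_n^0\bigr).
\end{equation}

\subsection{One-step estimates for the incoming weights}

Fix a rational number $\delta\in(0,(1-\alpha)/\Gamma)$. Fix $\tau\in(0,1/(2\Gamma^3)]$, and require $\tau\le\alpha/2$ if $\alpha>0$. For $r\in\N_0$ and $\eta\in(0,1]$ we call the index $i\in\{0,\dots,p\}$ \emph{$(r,\eta)$-falling} at step $n$ if
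\[
w_{n,i}\le r\delta-\eta\qquad\text{and}\qquad\bigl(\alpha=0\ \text{ or }\ \bfm_{n,i}\ge\eta\bigr).
\]
The second condition says that the momentum does not push the weight upwards. By convention every index is $(\infty,\eta)$-falling at every step.

\begin{lemma}\label{lem:onestep}
Assume Setting~\ref{set:neuron} and let $\eta\in(0,1]$. Then there is $\Lambda<\infty$ with the following properties. Let \eqref{eq:update} hold at step $n$ and let $i$ be $(r,\eta)$-falling at step $n$, where $r\in\N_0\cup\{\infty\}$.
\begin{enumerate}[(i)]
\item If $G_{n,i}\ge-\tau\eta$, then $i$ is $(r,\tau\eta)$-falling at step $n+1$.
\item If $r>0$, $K_n^0\le1/\eta$, $w_{n,i}\le1/\eta$, and $G_{n,i}\ge\Lambda$, then $i$ is $(r',\tau\eta)$-falling at step $n+1$. Here $r'=r-1$ if $r<\infty$ and $r'=\lceil(1+1/\eta)/\delta\rceil$ if $r=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r<\infty$, then
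\begin{equation}\label{eq:decay}
\kappa_nw_{n,i}\le\kappa_n(r\delta-\eta)\le r\delta-\eta/\Gamma.
\end{equation}
In (i) we may assume $r<\infty$. We have $\bfm_{n+1,i}\ge(\alpha-\tau)\eta$. This is always at least $-\tau\eta$, and it is at least $\tau\eta$ if $\alpha>0$. By \eqref{eq:decay} we get $w_{n+1,i}\le r\delta-\eta/\Gamma+\Gamma^2\tau\eta\le r\delta-\tau\eta$.

In (ii) we have $\bfm_{n+1,i}\ge(1-\alpha)G_{n,i}-1/\eta$, and the denominator in \eqref{eq:update} is at most $\Gamma+\eta^{-1/2}+G_{n,i}$. Since $\delta<(1-\alpha)/\Gamma$, we can choose $\Lambda$, depending only on $\eta$, $\alpha$, $\Gamma$, and $\delta$, such that $G_{n,i}\ge\Lambda$ implies $\bfm_{n+1,i}\ge1$ and $w_{n+1,i}\le\kappa_nw_{n,i}-\delta$. If $r<\infty$, the claim follows from \eqref{eq:decay}. If $r=\infty$, it follows from $w_{n+1,i}\le1/\eta\le r'\delta-1$.
\end{proof}

\subsection{A descent argument}

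\begin{prop}\label{prop:descent}
Assume Setting~\ref{set:neuron} and let either $K_n=K_n^0$ for all $n$ or $K_n=K_n^0+|Z_n|$ for all $n$. Assume for all $R,s\in\N$ that the sequence $\one_{\{K_n\le R\}}K_{n+s}$ is tight. Then $\xi_n\one_{\{K_n\le R,\ w_{n,0}\le R\}}$ is negligible for every $R\in\N$.
\end{prop}

\begin{proof}
For $r=(r_0,\dots,r_p)\in(\N_0\cup\{\infty\})^{p+1}$ and rational $\eta\in(0,1]$ let $A(r,\eta)$ be the set of all $n$ such that
\[
\xi_n\ge\eta,\qquad K_n\le1/\eta,\qquad w_{n,0}\le1/\eta,\qquad\text{and every $i$ is $(r_i,\eta)$-falling at step $n$.}
\]
It suffices to show that all these sets are null, since the case $r=(\infty,\dots,\infty)$ is the claim. Suppose that one of them is not null. The componentwise order on $(\N_0\cup\{\infty\})^{p+1}$ has no infinite strictly decreasing chain. We can therefore choose a minimal $r$ such that $A(r,\eta)$ is not null for some $\eta$. We fix $r$ and $\eta$ and construct a smaller vector with the same property.

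\emph{Step 1: an index that can be lowered.} Let $n\in A(r,\eta)$ and choose $m$ with $z_n^m>0$. We claim that there is an index $i$ with
\begin{equation}\label{eq:index}
r_i>0,\qquad w_{n,i}\le1/\eta,\qquad\text{and}\qquad\varphi_{n,i}^m\ge\eta^2/p.
\end{equation}
If $r_0>0$, we take $i=0$. If $r_0=0$, then $w_{n,0}\le-\eta$, so that $z_n^m>0$ yields an $i\ge1$ with $w_{n,i}\varphi_{n,i}^m>\eta/p$. Activations are non-negative, so both factors are positive. It follows that $r_i>0$ and $w_{n,i}\le K_n\le1/\eta$, and \eqref{eq:index} holds.

\emph{Step 2: lowering it on a non-null set.} Let $\Lambda$ be as in Lemma~\ref{lem:onestep} and let $T\in\N$ satisfy $T\ge\Lambda\Gamma p/\eta^3$. Choose $\varsigma\in\{-1,1\}$ such that $\{n\in A(r,\eta)\colon\varsigma a_n>0\}$ is not null. By Lemma~\ref{lem:typical}(ii), the subset on which $-\varsigma U_n\in[T,T+1]^M$ is not null either. On this subset \eqref{eq:Gi} shows that $G_{n,j}\ge0$ for all $j\in\{0,\dots,p\}$ and that $G_{n,i}\ge\Lambda$ for the index $i$ of Step~1.

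Pass to a non-null subset $A'$ on which $i$ is constant and \eqref{eq:update} holds. Lemma~\ref{lem:onestep} provides a vector $r'$ with $r_i'<r_i$ and $r_j'=r_j$ for $j\ne i$ such that
\begin{equation}\label{eq:after}
\text{every $j$ is $(r_j',\tau\eta)$-falling at step $n+1$ for all $n\in A'$.}
\end{equation}
The choice of $i$ in Step~1 ensures that $r_0'<\infty$.

\emph{Step 3: the neuron returns.} There is $t\in\N$ such that $\one_{A'}(n)\,\xi_{n+t}$ is not negligible. Indeed, $\xi_n\ge\eta$ on $A'$, so otherwise $\{n\in A'\colon n+t\in A'\}$ would be null for every $t$. Removing these sets for $t\le t_0$ would leave a set whose elements are more than $t_0$ apart. This would give $\dens(A')\le1/t_0$ for all $t_0\in\N$.

Let $t$ be minimal. For $1\le s<t$ the sequence $\one_{A'}(n)\,\xi_{n+s}$ is negligible, while $\one_{A'}(n)K_{n+s}$ and $Y_{n+s}$ are tight. By \eqref{eq:Gi} the sequences $\one_{A'}(n)\,G_{n+s,j}$ are negligible. After removing a null set from $A'$ we may therefore assume that \eqref{eq:update} holds at step $n+s$ and that $G_{n+s,j}\ge-\tau^{s+1}\eta$ for all $n\in A'$, all $j$, and all $1\le s<t$. Then \eqref{eq:after} and Lemma~\ref{lem:onestep}(i) show that every $j$ is $(r_j',\tau^t\eta)$-falling at step $n+t$ for all $n\in A'$. In particular, $w_{n+t,0}\le r_0'\delta$.

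Since $\one_{A'}(n)\,\xi_{n+t}$ is not negligible and $\one_{A'}(n)K_{n+t}$ is tight, the set $\{n\in A'\colon n+t\in A(r',\eta')\}$ is not null for sufficiently small rational $\eta'>0$. By shift invariance $A(r',\eta')$ is not null. This contradicts the minimality of $r$.
\end{proof}

\subsection{Collapse on bounded sets of states}

\begin{cor}\label{cor:bounded}
Assume Setting~\ref{set:main} and consider a typical trajectory. Then the set $\{n\colon|Z_n|\le R,\ \Theta_n\notin\cC_\eta\}$ is null for all $R\in\N$ and $\eta>0$.
\end{cor}

\begin{proof}
Fix a neuron in layer $L-1$ and let $K_n=K_n^0+|Z_n|$. As $\cX$ is compact, $K_n$ and $\zeta_n$ are bounded in terms of $|Z_n|$. If \eqref{eq:update} holds at step $n$, then $|Z_{n+1}|$ is bounded in terms of $|Z_n|$ and $|Y_n|$. Since $(Y_n)$ is tight, the assumption of Proposition~\ref{prop:descent} holds. Hence $\one_{\{|Z_n|\le R\}}\xi_n\zeta_n$ is negligible. We have $|a_n|(z_n^1)^+\le\xi_n\zeta_n$. Summing over the neurons of layer $L-1$ shows that $\one_{\{|Z_n|\le R\}}(\cN^{\Theta_n}(X_n^1)-c(\Theta_n))$ is negligible, and Lemma~\ref{lem:typical}(iii) applies.
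\end{proof}

\subsection{Collapse for standard SGD with tight Hessians}

The next result needs no bound on the parameters themselves.

\begin{prop}\label{prop:sgdtight}
Assume Setting~\ref{set:main} and consider a typical trajectory of standard SGD which satisfies \eqref{eq:sgd} for all $n$. Assume that $U_n$ and $h_n=\max_m\|H(\Theta_n,X_n^m)\|$ are tight. Then $\xi_n$ and $\zeta_n$ are negligible for every neuron in layer $L-1$, and $\{n\colon\Theta_n\notin\cC_\eta\}$ is null for every $\eta>0$.
\end{prop}

\begin{proof}
Fix a neuron in layer $L-1$. The entry of $H$ that belongs to $a$ and $w_i$ is $\one_{\{z>0\}}\varphi_i$. The entry that belongs to $a$ and the bias of the $i$-th neuron in layer $L-2$ is $\one_{\{z>0\}}w_i\one_{\{\varphi_i>0\}}$. The outputs $\cN^{\Theta_n}(X_n^m)$ are tight because $U_n$ and $Y_n$ are. As $\alpha=\chi=0$, it follows that $K_n=K_n^0$ is tight. Proposition~\ref{prop:descent} thus shows that
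\begin{equation}\label{eq:negbias}
\xi_n\one_{\{w_{n,0}\le0\}}\quad\text{is negligible.}
\end{equation}
It remains to deal with positive biases, which $H$ does not control. Let $\fb_n=1+(w_{n,0})^+$. By \eqref{eq:sgd},
\begin{equation}\label{eq:ab}
a_{n+1}=a_n+\sum_{m=1}^MU_n^m(z_n^m)^+\qquad\text{and}\qquad w_{n+1,0}=w_{n,0}+a_n\sum_{m=1}^MU_n^m\one_{\{z_n^m>0\}}.
\end{equation}
For a firing step $n$ let $n^*$ be the next firing step. By \eqref{eq:ab}, $a$ and $w_0$ have the same values at steps $n+1$ and $n^*$. If $A$ is a non-null set of firing steps, then $\{n^*\colon n\in A\}$ is not null. Indeed, $n\mapsto n^*$ is injective, and at most one firing step $n<N$ has $n^*\ge N$.

\emph{Step 1: $\xi_n/\fb_n$ is negligible.} Otherwise there are a rational $\eta\in(0,1]$ and $\varsigma\in\{-1,1\}$ such that $\{n\colon\xi_n\ge\eta\fb_n,\ K_n\le1/\eta,\ \varsigma a_n>0\}$ is not null. Split this set according to whether $\zeta_n\le\eta|a_n|/4$ or not. On the first part impose $-\varsigma U_n\in[1/\eta,2/\eta]^M$, which gives $|a_{n+1}-a_n|\le|a_n|/2$. On the second part impose $-\varsigma U_n\in[8/\eta,9/\eta]^M$, which gives $|a_{n+1}-a_n|\ge2|a_n|$. By Lemma~\ref{lem:typical}(ii) at least one of the resulting sets is not null. On both of them
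\[
|a_{n+1}|\ge|a_n|/2\ge\eta/2\qquad\text{and}\qquad w_{n+1,0}\le w_{n,0}-|a_n|/\eta\le w_{n,0}-\fb_n<0.
\]
Passing from $n$ to $n^*$ contradicts \eqref{eq:negbias}.

\emph{Step 2: $\zeta_n/\fb_n$ is negligible.} Otherwise Step~1 gives a rational $\eta\in(0,1]$ such that $\{n\colon\zeta_n\ge\eta\fb_n,\ K_n\le1/\eta,\ \xi_n\le\eta\fb_n/(2M)\}$ is not null. This set consists of firing steps. By Lemma~\ref{lem:typical}(ii) its subset with $U_n\in[1,2]^M$ is not null. There $a_{n+1}\ge\zeta_n-|a_n|\ge\eta\fb_n/2$ and $\fb_{n+1}\le\fb_n+2M|a_n|\le2\fb_n$. Hence $\xi_{n^*}/\fb_{n^*}\ge\eta/4$, which contradicts Step~1.

\emph{Step 3: conclusion.} If $z_n^m>0$, then $\zeta_n\ge z_n^m\ge w_{n,0}-K_n^2$. Thus $\fb_n\le1+K_n^2+\zeta_n$ at all firing steps. By Step~2 we obtain $\fb_n\le2(1+K_n^2)$ at all firing steps outside a null set. At the steps where the neuron does not fire we have $\xi_n=\zeta_n=0$. Since $K_n$ is tight, Steps~1 and~2 show that $\xi_n$ and $\zeta_n$ are negligible. Summing $|a_n|(z_n^1)^+\le\xi_n\zeta_n$ over layer $L-1$ and applying Lemma~\ref{lem:typical}(iii) with $R=\infty$ proves the last claim.
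\end{proof}

\section{A priori bounds for Hessians along SGD}\label{sec:apriori}

In this section we show that bounded geometric means of the risks imply the tightness assumed in Proposition~\ref{prop:sgdtight}. The main result is Proposition~\ref{prop:apriori}. We regard the scaled residuals, rather than the labels, as the driving noise. An SGD step then has the Jacobian $\Id+\sum_mu^mH^m$, in which the Hessians $H^m$ of the network appear with random coefficients.

\subsection{Mathematical description of SGD with prescribed residuals}

\begin{setting}\label{set:sgd}
Assume Setting~\ref{set:main}, consider online training with standard SGD, and let $\Theta_0$ have a Lebesgue density $\pi_0$. For $\theta\in\R^\fd$, inputs $x_n^m\in\cX$, and vectors $u_n\in\R^M$ let
\begin{equation}\label{eq:controlled}
\vartheta_0=\theta,\qquad\vartheta_{n+1}=\vartheta_n+\sum_{m=1}^Mu_n^m\,g(\vartheta_n,x_n^m),
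\end{equation}
\[
h_n=\max_m\|H(\vartheta_n,x_n^m)\|,\qquad V_n=\sum_{m=1}^Mu_n^mH(\vartheta_n,x_n^m),\qquad B_n=\Id+V_n,
\]
and let $J_n=B_{n-1}\cdots B_0$, with $J_0=\Id$. We use the same symbols for the values of these functions at $(\theta,x_n,u_n)=(\Theta_0,X_n,U_n)$, where $\vartheta_n=\Theta_n$. Let
\[
Q_N=N+\sum_{n<N}\log(1+|U_n|),
\]
and let $\nu$ be the probability measure on $\R^M$ with density proportional to $(1+|u|)^{-M-1}$.
\end{setting}

For random variables $F_N$ we write $F_N\le e^{O(Q_N)}$ if there is an almost surely finite random variable $C$ with $F_N\le e^{CQ_N}$ for all $N\in\N$.

\subsection{Comparison with independent residuals}

\begin{lemma}\label{lem:transfer}
Assume Setting~\ref{set:sgd}. For $N\in\N$ let $\Psi_N$ be a measurable function of $(\theta,(x_n)_{n<N},(u_n)_{n<N})$ with values in $[0,\infty]$. Assume that for every $R\in\N$ there is $C<\infty$ such that it holds for all $N$ and all inputs that
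\[
\int_{[-R,R]^\fd}\int\Psi_N\,\dd\nu^{\otimes N}\,\dd\theta\le C^N.
\]
Then $\Psi_N(\Theta_0,(X_n)_{n<N},(U_n)_{n<N})\le e^{O(Q_N)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:UG}, the conditional density of $(\Theta_0,U_0,\dots,U_{N-1})$ given the inputs is
\[
\pi_0(\theta)\prod_{n<N}\prod_{m=1}^M\frac{M}{2\gamma_n}\,q\Bigl(x_n^m,\ \cN^{\vartheta_n}(x_n^m)+\frac{Mu_n^m}{2\gamma_n}\Bigr)\le\pi_0(\theta)\,(M\Gamma\sup q)^{MN}.
\]
Let $\Omega_R=\{\Theta_0\in[-R,R]^\fd,\ \pi_0(\Theta_0)\le R\}$ and $\widetilde\Psi_N=\one_{\Omega_R}\Psi_N\prod_{n<N}(1+|U_n|)^{-M-1}$. Then $\E[\widetilde\Psi_N]\le C_1^N$ for a constant $C_1$ that depends on $R$. Hence $\sum_N(2C_1)^{-N}\widetilde\Psi_N$ is almost surely finite. This proves the claim on $\Omega_R$, and $\P(\bigcup_R\Omega_R)=1$.
\end{proof}

\subsection{Fractional moments for random symmetric matrices}

We set $\|B^{-1}\|=\infty$ for singular $B$. We also set $0/0=0$ and $t/0=\infty$ for $t>0$.

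\begin{lemma}\label{lem:fractional}
There is $C<\infty$, depending only on $M$ and $\fd$, with the following property. For all symmetric $H^1,\dots,H^M\in\R^{\fd\times\fd}$, with $V(u)=\sum_mu^mH^m$ and $h=\max_m\|H^m\|$, it holds that
\[
\int\bigl\|(\Id+V(u))^{-1}\bigr\|^{1/2}\,\nu(\dd u)\le C\qquad\text{and}\qquad\int\Bigl(1+\frac h{\|V(u)\|}\Bigr)^{1/2}\nu(\dd u)\le C.
\]
\end{lemma}

\begin{proof}
Write $u=te$ with $t=|u|$. Under $\nu$ the radius $t$ is independent of the direction $e$ and has a density bounded by $C_1/t$. Fix $e$ and let $\lambda_1,\dots,\lambda_\fd$ be the eigenvalues of $V(e)$. By symmetry,
\[
\|(\Id+tV(e))^{-1}\|^{1/2}\le\sum_{i=1}^\fd|1+t\lambda_i|^{-1/2}.
\]
The $i$-th summand is at most $\sqrt2$ unless $s=-t\lambda_i\in(1/2,3/2)$. Its integral in $t$ is therefore at most $\sqrt2+C_1\int_{1/2}^{3/2}|1-s|^{-1/2}s^{-1}\dd s$, whatever the value of $\lambda_i$. This proves the first bound.

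For the second bound let $h>0$. Choose a unit vector $v$ such that $|v^\top H^mv|=h$ for some $m$, and put $k=(v^\top H^mv)_{m\le M}$. Then $|k|\ge h$ and $\|V(u)\|\ge|\langle u,k\rangle|$. By rotation invariance of $\nu$ the integral is at most $1+\int|u^1|^{-1/2}\nu(\dd u)$. This is finite because $u^1$ has a bounded density under $\nu$.
\end{proof}

\subsection{Bounds for derivatives of the training map}

\begin{lemma}\label{lem:degree}
Assume Setting~\ref{set:sgd}. Then
\[
\max_{n<N,\ m\le M}\frac{|J_n^\top g(\Theta_n,X_n^m)|}{1+|\cN^{\Theta_n}(X_n^m)|^2}\le e^{O(Q_N)}\qquad\text{and}\qquad\frac{\|J_N\|}{1+|\Theta_N|^2}\le e^{O(Q_N)}.
\]
\end{lemma}

\begin{proof}
A real polynomial $f$ of degree at most $D\ge1$ in one variable is monotone on each of at most $D$ intervals that cover $\R$. Hence
\begin{equation}\label{eq:arctan}
\int_\R\frac{|f'(t)|}{1+f(t)^2}\,\dd t\le\pi D.
\end{equation}
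Fix $N$, the inputs, and $u_0,\dots,u_{N-1}$, and regard everything in Setting~\ref{set:sgd} as a function of $\theta$. We consider $MN+\fd$ pairs $(F,F')$ consisting of a scalar and a vector. Either $F=\cN^{\vartheta_n}(x_n^m)$ and $F'=J_n^\top g(\vartheta_n,x_n^m)$ for some $n<N$ and $m\le M$, or $F$ is a component of $\vartheta_N$ and $F'$ is the corresponding row of $J_N$.

For each of the $2^{\fh MN}$ lists of patterns $\bar\bfs=(\bfs_n^m)_{n<N,\,m\le M}$, run \eqref{eq:controlled} and evaluate the outputs with $\cN_{\bfs_n^m}$ and its gradient in place of $\cN$ and $g$. The $n$-th iterate is then a polynomial of degree at most $L^n$ in $\theta$, and $F$ turns into a polynomial $F_{\bar\bfs}$ of degree at most $L^N$. For each $\theta$ let $\bar\bfs$ be the list of patterns that actually occur in \eqref{eq:controlled}. By the chain rule, $F(\theta)=F_{\bar\bfs}(\theta)$ and $F'(\theta)=\nabla F_{\bar\bfs}(\theta)$. Applying \eqref{eq:arctan} in each coordinate gives
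\[
\int_{[-R,R]^\fd}\frac{|F'|}{1+F^2}\,\dd\theta\le\sum_{\bar\bfs}\sum_{i=1}^\fd\int_{[-R,R]^\fd}\frac{|\partial_iF_{\bar\bfs}|}{1+F_{\bar\bfs}^2}\,\dd\theta\le2^{\fh MN}\,\fd\,(2R)^{\fd-1}\pi L^N.
\]
This bound does not depend on the inputs or on $u_0,\dots,u_{N-1}$. The claim follows from Lemma~\ref{lem:transfer}, applied to the sum of $|F'|/(1+F^2)$ over all $MN+\fd$ pairs.
\end{proof}

\subsection{Bounds for Hessians in terms of risks}

\begin{prop}\label{prop:apriori}
Assume Setting~\ref{set:sgd}. Then there is an almost surely finite random variable $C$ such that it holds for all $N\in\N$ that
\begin{equation}\label{eq:apriori}
\sum_{n<N}\Bigl[\log(1+h_n)+\log(1+|U_n|)\Bigr]\le C\Biggl(N+\sum_{n<N}\log\bigl(1+\cL(\Theta_n)\bigr)\Biggr).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the steps do not contract much.} The matrices $H(\vartheta_n,x_n^m)$ do not depend on $u_n,u_{n+1},\dots$. We can therefore integrate over $u_{N-1},u_{N-2},\dots,u_0$ in this order and use Lemma~\ref{lem:fractional} each time. This shows that the square roots of the two products below have $\nu^{\otimes N}$-integrals at most $C^N$. Lemma~\ref{lem:transfer} gives
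\begin{equation}\label{eq:products}
\prod_{n<N}\|B_n^{-1}\|\le e^{O(Q_N)}\qquad\text{and}\qquad\prod_{n<N}\Bigl(1+\frac{h_n}{\|V_n\|}\Bigr)\le e^{O(Q_N)}.
\end{equation}
In particular, all $B_n$ are almost surely invertible. The row of $H$ that belongs to the output bias vanishes, so $B_n$ has the eigenvalue $1$. Hence $\|B_n\|\ge1$ and $\|B_n^{-1}\|\ge1$, and \eqref{eq:products} implies $\max_{n\le N}\|J_n^{-1}\|\le e^{O(Q_N)}$.

\emph{Step 2: the parameters do not grow fast.} By the strong law of large numbers, $\sum_{n<N}|Y_n|^2=O(N)$ almost surely. Together with \eqref{eq:UG} this gives $\max_{n<N,\,m}|\cN^{\Theta_n}(X_n^m)|\le e^{O(Q_N)}$. Step~1 and the first bound in Lemma~\ref{lem:degree} now show that
\[
\max_{n<N,\,m}|g(\Theta_n,X_n^m)|\le\max_{n<N,\,m}\|J_n^{-1}\|\,|J_n^\top g(\Theta_n,X_n^m)|\le e^{O(Q_N)}.
\]
Summing \eqref{eq:sgd} yields $|\Theta_N|\le e^{O(Q_N)}$. The second bound in Lemma~\ref{lem:degree} then gives $\|J_N\|\le e^{O(Q_N)}$.

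\emph{Step 3: comparison of determinants.} All singular values of $B_n$ are at least $\|B_n^{-1}\|^{-1}$. Hence $\|B_n\|\le|\det B_n|\,\|B_n^{-1}\|^{\fd-1}$, and
\[
\prod_{n<N}\|B_n\|\le|\det J_N|\prod_{n<N}\|B_n^{-1}\|^{\fd-1}\le\|J_N\|^\fd\prod_{n<N}\|B_n^{-1}\|^{\fd-1}\le e^{O(Q_N)}.
\]
Since $\|V_n\|\le1+\|B_n\|\le2\|B_n\|$, we have $1+h_n\le2\|B_n\|(1+h_n/\|V_n\|)$. By \eqref{eq:products} it follows that
\begin{equation}\label{eq:hbound}
\prod_{n<N}(1+h_n)\le e^{O(Q_N)}.
\end{equation}

\emph{Step 4: from residuals to risks.} Given $\Theta_0$ and the batches before step $n$, the conditional expectation of $1+|U_n|^2$ is at most $4\Gamma^2(1+\cL(\Theta_n))$. Hence
\[
\prod_{n<N}\frac{1+|U_n|^2}{4\Gamma^2(1+\cL(\Theta_n))},\qquad N\in\N_0,
\]
is a non-negative supermartingale and is almost surely bounded. As $(1+|U_n|)^2\le2(1+|U_n|^2)$, this bounds $Q_N$ by a random multiple of $N+\sum_{n<N}\log(1+\cL(\Theta_n))$. Together with \eqref{eq:hbound} we obtain \eqref{eq:apriori}.
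\end{proof}

\section{Collapse to constant predictors for SGD optimization methods}\label{sec:collapse}

In this section we prove our main result, Theorem~\ref{thm:main}, which contains Theorem~\ref{thm:intro}. We then turn to the general update rule \eqref{eq:update}, both for fresh data and for a fixed training set.

\subsection{Collapse for standard SGD}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set:main}, consider online training with standard SGD and learning rates $\gamma_n\in[1/\Gamma,\Gamma]$, let $\Theta_0$ have a Lebesgue density, and let $\cM_N=[\prod_{n<N}\cL(\Theta_n)]^{1/N}$. Then the following statements hold almost surely.
\begin{enumerate}[(i)]
\item For all $C,\eta\in(0,\infty)$,
\[
\lim_{N\to\infty}\ \one_{\{\cM_N\le C\}}\,\frac{\#\{n<N\colon\Theta_n\notin\cC_\eta\}}N=0.
\]
\item $\liminf_{N\to\infty}\cM_N\ge\Var(Y)$.
\end{enumerate}
In particular, $\limsup_{n\to\infty}\E[\cL(\Theta_n)]\ge\Var(Y)$.
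\end{theorem}

\begin{proof}
Fix an outcome for which the conclusions of Lemma~\ref{lem:online} and Proposition~\ref{prop:apriori} hold. Let $\cL_*=\inf_\theta\cL(\theta)$, which is positive by Lemma~\ref{lem:risk}.

Let $(N_k)$ be any increasing sequence with $\sup_k\cM_{N_k}<\infty$. Since $\log(1+\cL)\le\log\cL+\log(1+1/\cL_*)$, the right-hand side of \eqref{eq:apriori} is $O(N_k)$ for $N=N_k$. Hence $U_n$ and $h_n$ are tight along $(N_k)$. By Proposition~\ref{prop:sgdtight}, the set $\{n\colon\Theta_n\notin\cC_\eta\}$ is null along $(N_k)$ for every $\eta>0$. This proves (i).

For (ii) we may assume that the lower limit is finite. Choose $(N_k)$ along which it is attained, and let $\rho\in(0,\Var(Y))$. By (i) and Lemma~\ref{lem:risk}, we have $\cL(\Theta_n)>\Var(Y)-\rho$ for all but $o(N_k)$ of the steps $n<N_k$. At the remaining steps $\cL(\Theta_n)\ge\cL_*$. Thus $\lim_k\cM_{N_k}\ge\Var(Y)-\rho$, and (ii) follows.

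The last claim follows from (ii), the inequality between the geometric and the arithmetic mean, and Fatou's lemma.
\end{proof}

The constant $\Var(Y)$ cannot be replaced by a larger one that is independent of the learning rate. Let $\gamma_n=\gamma<1$ and let $\Theta_0$ be standard normal. With positive probability all incoming weights and biases of layer $L-1$ are negative. Then only the output bias moves. It is an autoregressive process, and the average risk tends to $\Var(Y)\bigl(1+\frac{\gamma}{M(1-\gamma)}\bigr)$.

\subsection{Learning rates that vanish along plateaus}

Lowering the learning rate in stages does not help if each stage lasts too long.

\begin{cor}\label{cor:decay}
Let the network, the data, and $\Theta_0$ be as in Theorem~\ref{thm:intro}, and let $(\gamma^{(k)})_{k\in\N}$ be any sequence in $(0,\infty)$, for instance $\gamma^{(k)}=2^{-k}$. Let $0=T_0<T_1<\dots$ be integers such that each $T_k$ is sufficiently large given its predecessors. Then standard SGD with $\gamma_n=\gamma^{(k)}$ for $T_{k-1}\le n<T_k$ satisfies $\liminf_{k\to\infty}\cM_{T_k}\ge\Var(Y)$ almost surely.
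\end{cor}

\begin{proof}
Given $T_0,\dots,T_{k-1}$, apply Theorem~\ref{thm:main} to the schedule that stays at $\gamma^{(k)}$ from step $T_{k-1}$ on. For all sufficiently large $T_k$ we get $\P(\cM_{T_k}<\Var(Y)-1/k)\le2^{-k}$. This probability does not depend on the learning rates from step $T_k$ on. The Borel--Cantelli lemma proves the claim.
\end{proof}

\subsection{Collapse for general optimizers and for fixed training sets}

By \emph{training on a fixed set} we mean the following family of random trajectories. Let $(x_i,y_i)$, $i\in\N$, be independent with law $P$, and let $P_S$ be the empirical measure of the first $S$ pairs. For each $S\in\N$ the trajectory with states $Z_n^S=(\Theta_n^S,\bfm_n^S,\bfv_n^S)$ has deterministic hyperparameters and satisfies \eqref{eq:update} for all $n$. Its batches consist of pairs whose indices are independent, uniform on $\{1,\dots,S\}$, and independent of the data and $Z_0^S$.

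\begin{theorem}\label{thm:general}
Assume Setting~\ref{set:main} and let the initial states be arbitrary. Then the following statements hold almost surely for all $R\in\N$ and $\eta>0$.
\begin{enumerate}[(i)]
\item In online training, $\displaystyle\lim_{N\to\infty}\frac1N\#\{n<N\colon|Z_n|\le R,\ \Theta_n\notin\cC_\eta\}=0$.
\item In training on a fixed set, $\displaystyle\lim_{S\to\infty}\limsup_{N\to\infty}\frac1N\#\{n<N\colon|Z_n^S|\le R,\ \Theta_n^S\notin\cC_\eta\}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Lemma~\ref{lem:online} and Corollary~\ref{cor:bounded} with $N_k=k$.

For (ii) we use two classical facts. The sections of a semialgebraic set form a class of finite Vapnik--Chervonenkis dimension \cite{GJ}. On such a class the empirical measures of an independent sample converge uniformly almost surely \cite{VC}. Let $E$ be a test set. Apply these facts to the sections of $E$ obtained by fixing $\gamma$, $Z$, and all but one pair of the batch. Replacing the $M$ factors one at a time, we obtain almost surely that
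\begin{equation}\label{eq:vc}
\lim_{S\to\infty}\ \sup_{\gamma,Z}\ \bigl|P_S^{\otimes M}(E_{\gamma,Z})-P^{\otimes M}(E_{\gamma,Z})\bigr|=0.
\end{equation}
As in Lemma~\ref{lem:online}, the $S$-th trajectory almost surely satisfies
\begin{equation}\label{eq:finitemart}
\lim_{N\to\infty}\frac1N\sum_{n<N}\Bigl[\one_E(\gamma_n,Z_n^S,X_n,Y_n)-P_S^{\otimes M}(E_{\gamma_n,Z_n^S})\Bigr]=0.
\end{equation}
Fix an outcome for which \eqref{eq:vc} and \eqref{eq:finitemart} hold for all $S$ and all test sets $E_1,E_2,\dots$.

Suppose that (ii) fails for some $R$ and $\eta$. Then there are $\rho>0$ and $S_1<S_2<\dots$ such that the upper limit in (ii) exceeds $\rho$ for every $S=S_k$. Choose successively $T_k\in\N$ with $T_k\ge k(T_1+\dots+T_{k-1})$ such that two conditions hold for $S=S_k$ and $N=T_k$. The fraction in (ii) exceeds $\rho$, and the averages in \eqref{eq:finitemart} for $E_1,\dots,E_k$ are at most $1/k$ in absolute value.

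Concatenate the first $T_k$ steps of the $S_k$-th trajectory for $k=1,2,\dots$, and let $N_k=T_1+\dots+T_k$. The update rule fails at most at the junctions, which form a null set. Since $T_k/N_k\to1$, the choice of $T_k$ and \eqref{eq:vc} show that the concatenated trajectory is typical along $(N_k)$. It also satisfies $\dens\{n\colon|Z_n|\le R,\ \Theta_n\notin\cC_\eta\}\ge\rho$. This contradicts Corollary~\ref{cor:bounded}.
\end{proof}

\begin{cor}\label{cor:stationary}
Assume Setting~\ref{set:main} and consider online training with hyperparameters that do not depend on $n$. Let $\Pi$ be an invariant probability measure of the Markov chain $(Z_n)$. Then for $\Pi$-almost every state $(\theta,\bfm,\bfv)$ it holds that $\P(\cN^\theta(X)=c(\theta))=1$.
\end{cor}

\begin{proof}
Let $Z_0$ have law $\Pi$. The fraction in Theorem~\ref{thm:general}(i) then has expectation $\Pi(|Z|\le R,\ \theta\notin\cC_\eta)$ for every $N$. By dominated convergence this number is zero. Let $R\to\infty$ and $\eta\to0$.
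\end{proof}

\section{Adam and AdamW optimizers}\label{sec:adam}

In this section we check that Adam and AdamW fit Setting~\ref{set:main}, remove the restriction on the moment estimates from Theorem~\ref{thm:general}, and prove Theorem~\ref{thm:introadam}.

\subsection{Mathematical description of Adam and AdamW}

Let $\alpha,\beta\in[0,1)$ satisfy $\alpha^2<\beta$, as the usual choice $\alpha=0.9$, $\beta=0.999$ does. Let $\gamma,\varepsilon>0$ and $\lambda\in[0,1/\gamma)$. AdamW starts from $\bfm_0=\bfv_0=0$, updates the moments as in \eqref{eq:update}, and sets
\begin{equation}\label{eq:adamw}
\Theta_{n+1}=(1-\gamma\lambda)\Theta_n-\gamma\Biggl(\varepsilon+\sqrt{\frac{\bfv_{n+1}}{1-\beta^{n+1}}}\Biggr)^{-1}\frac{\bfm_{n+1}}{1-\alpha^{n+1}}.
\end{equation}
Adam is the case $\lambda=0$. This is \eqref{eq:update} with $\chi=1$ and
\[
\kappa_n=\kappa=1-\gamma\lambda,\qquad\gamma_n=\gamma\,\frac{\sqrt{1-\beta^{n+1}}}{1-\alpha^{n+1}},\qquad\varepsilon_n=\varepsilon\sqrt{1-\beta^{n+1}}.
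\]
These sequences are bounded and bounded away from zero, so Setting~\ref{set:main} holds for a suitable $\Gamma$.

\subsection{Bounds for the moment estimates}

\begin{lemma}\label{lem:moments}
There are finite constants $C_0$ and $C_R$, $R\in\N$, such that every trajectory of \eqref{eq:adamw} has the following properties.
\begin{enumerate}[(i)]
\item If $\lambda>0$, then $\limsup_n|\Theta_n|\le C_0/(1-\kappa)$.
\item For every $R\in\N$,
\[
\limsup_{N\to\infty}\frac1N\sum_{n<N}\one_{\{|\Theta_n|\le R\}}|Z_n|\le C_R\Biggl(1+\limsup_{N\to\infty}\frac1N\sum_{n<N}|Y_n|^2\Biggr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bfm_n=(1-\alpha)\sum_{s=1}^n\alpha^{s-1}G_{n-s}$ and $\bfv_n=(1-\beta)\sum_{s=1}^n\beta^{s-1}G_{n-s}^2$. The Cauchy--Schwarz inequality gives the well-known componentwise bound
\begin{equation}\label{eq:cs}
\bfm_n^2\le\frac{(1-\alpha)^2}{(1-\alpha^2/\beta)(1-\beta)}\,\bfv_n.
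\end{equation}
Hence $|\Theta_{n+1}-\kappa\Theta_n|\le C_0$ for a constant $C_0$, and (i) follows. Whether or not $\lambda>0$, there is thus $n_0$ such that $|\Theta_{n+1}-\Theta_n|\le2C_0+1$ for all $n\ge n_0$.

There is also a constant $C$ with $|G_n|\le C(1+|\Theta_n|)^{2L}(1+|Y_n|)$. For $n\ge n_0$ with $|\Theta_n|\le R$ we therefore obtain
\[
|\bfv_n|\le\beta^{n-n_0}|\bfv_{n_0}|+C_R'\sum_{s=1}^{n-n_0}\beta^{s-1}s^{4L}\bigl(1+|Y_{n-s}|^2\bigr),
\]
where $C_R'$ does not depend on the trajectory. Averaging over $n$ and using \eqref{eq:cs} proves (ii).
\end{proof}

\subsection{Collapse for Adam and AdamW}

\begin{cor}\label{cor:adam}
For Adam and AdamW both items of Theorem~\ref{thm:general} hold with the restriction $|Z|\le R$ on the state replaced by the restriction $|\theta|\le R$ on the parameters. If $\lambda>0$, they hold without any such restriction.
\end{cor}

\begin{proof}
By the strong law of large numbers, the averages of $|Y_n|^2$ converge to $M\,\E[Y^2]$ in online training. In training on a fixed set they converge to $\frac MS\sum_{i\le S}y_i^2$, which is almost surely bounded in $S$. By Lemma~\ref{lem:moments}(ii) and Markov's inequality, the steps with $|\Theta_n|\le R$ and $|Z_n|>R'$ have upper density $O(1/R')$, uniformly in $S$. Apply Theorem~\ref{thm:general} with $R'$ and let $R'\to\infty$. If $\lambda>0$, take $R>C_0/(1-\kappa)$. By Lemma~\ref{lem:moments}(i), each trajectory then has only finitely many steps with $|\Theta_n|>R$.
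\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:introadam}]
Let $R\in\N$ satisfy $R>C_0/(1-\kappa)$. The loss $|\cN^\theta(x)-y|^2$ is continuous in $\theta$, and for $|\theta|\le R$ and $x\in\cX$ it is bounded by a multiple of $1+y^2$. The uniform law of large numbers therefore gives $\sup_{|\theta|\le R}|\cL_S(\theta)-\cL(\theta)|\to0$ almost surely.

Given $\rho>0$, use Lemma~\ref{lem:risk} to choose $\eta>0$ such that $\cL>\Var(Y)-\rho/2$ on $\cC_\eta$. For all large $S$, the conditions $|\theta|\le R$ and $\cL_S(\theta)\le\Var(Y)-\rho$ then imply $\theta\notin\cC_\eta$. Lemma~\ref{lem:moments}(i) and Corollary~\ref{cor:adam} yield \eqref{eq:introadam}.
\end{proof}

For Adam the same argument, with an arbitrary $R\in\N$, proves \eqref{eq:introadam} when only the steps with $|\Theta_n^S|\le R$ are counted.

\end{document}
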